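# How Much Memory Does Privacy Amplification Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy reported for DP-SGD relies on amplification by random batching. Training pipelines, however, read their data in blocks and mix it in a buffer much smaller than the dataset. We determine how much amplification *any* such data loader can provide.

Suppose an epoch has $T$ steps, the memory holds $K$ batches, and each block of $B$ records is read at most $r$ times per epoch, in a secret order, where $K\to\infty$ and $rK=o(T)$. At every fixed noise level and privacy budget, the best loader supports as many epochs as Poisson subsampling would with

$$T^*=\Theta\Big(rK+T\,e^{-\Theta(B^2/(r^2K))}\Big)$$

steps per epoch. We also find the leading constant at both ends. With large blocks, $T^*\sim\frac94rK$ for all customary budgets, so neither a larger dataset nor a random block order helps. With small blocks, a simple loader matches Poisson subsampling using memory that is independent of the dataset size. Finally, we give an asymptotically exact analysis of the standard pipeline, in which large shards are shuffled and then passed through a shuffle buffer. All guarantees hold for adaptive queries in any dimension.

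## 1 Introduction

DP-SGD (Abadi et al., 2016) trains a model on noisy sums of clipped gradients. Much of its reported privacy comes from *amplification*: an observer does not know at which step a given record was used. The usual accountants quantify this effect for Poisson subsampling. Chua et al. (2024a) showed that their output can be far too optimistic when the batches come from a uniformly random shuffle, especially at low noise.

A uniform shuffle is itself an idealization. A large dataset is stored in shards and fetched many records at a time. A typical pipeline visits the shards in random order and passes the stream through a small buffer, as in `tf.data.Dataset.shuffle`. Chua et al. left the privacy of such loaders open. It is also natural to ask whether a better loader could recover the Poisson guarantee on the same hardware.

**Data loaders.** Let there be $n=bT$ records, where $b$ is the average batch size and $T$ is the number of steps per epoch. We describe a loader by three resources. It fetches $B$ records at a time, it fetches each block at most $r$ times per epoch, and it has memory for $m=Kb$ records. It is otherwise arbitrary, and its random choices are hidden from the adversary. We ask:

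> *What is the best privacy guarantee that any loader can give with these resources, and how close does the standard pipeline come?*

### 1.1 Our Contributions

Fix the noise multiplier $\sigma$ and a budget $(\varepsilon,\delta)$. Under Poisson subsampling, the number of epochs that fit in the budget is asymptotically proportional to $T$. We say that a sampler has *effective length* $T'$ if it allows as many epochs as Poisson subsampling with $T'$ steps per epoch. The table gives our leading-order results, with $u=e^{1/\sigma^2}$.

| Sampler | Effective length |
|---|---|
| Poisson subsampling | $T$ |
| Best loader, $B\ll r\sqrt K$ | $T$ |
| Best loader, $B\gg r\sqrt{K\log T}$ | $\frac94 rK$ |
| Large shuffled shards and a shuffle buffer | $2K/(u^3+u^2-u)$ |

**The best loader vs Poisson.** Theorem 4.1 determines the optimal effective length for every block size, up to the constants in the formula of the abstract. When $rm=o(n)$, a constant fraction of the Poisson effective length is attainable if and only if $m=\Omega(bB^2/r^2)$. With large blocks, a Poisson accountant overstates the number of permissible epochs by a factor of at least $(\frac49-o(1))\,n/(rm)$, whichever loader is used. This gap is present at every noise level and grows with the dataset.

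**Finite parameters.** Theorem 4.2 gives explicit lower bounds with no asymptotics. For example, take $n=10^7$, $b=B=1000$, memory for 11,000 records, $r=1$, $\sigma=2$ and 40 epochs. *Every* loader then has $\varepsilon>2$ at $\delta=10^{-6}$. The usual Gaussian approximation for Poisson subsampling gives $\varepsilon\approx0.12$.

**The shuffle buffer vs Poisson.** Theorem 4.3 gives matching upper and lower bounds for the standard pipeline. It does amplify privacy, but its effective length is set by the size of the buffer.

**Shuffling the stored data once.** Theorem 4.4 shows that, for large blocks, a secret shuffle before training gains at most a factor $O(\log n)$.

### 1.2 Technical Overview

**Attacks.** Bounded memory forces a typical record to be used within about $K$ steps of being read. The read times are secret, but the other records of the block can act as a *beacon* by all contributing to one coordinate. Their signal, about $B/r$ per read, competes with noise of order $\sigma\sqrt K$. This explains the parameter $B^2/(r^2K)$. For the sharp constant, we fit ramp-shaped weights to the beacon. We attenuate the beacon so that the fit barely depends on any one record, and therefore also predicts the step of the target.

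**Guarantees.** We bound moments of the one-epoch likelihood ratio and compose by a martingale central limit theorem. For small blocks, group privacy would charge the target for its whole block. We avoid this loss by bounding the *difference* of two mixture densities. For the shuffle buffer, moving the target displaces another record, and that record can leak the move. We hide it among the first few batches using a crude amplification bound, which then yields the sharp bound.

**Related work.** Amplification is well studied for uniform shuffles (Erlingsson et al., 2019; Feldman et al., 2021; Takagi & Liew, 2026) and for random allocation (Chua et al., 2025; Choquette-Choo et al., 2025; Feldman & Shenfeld, 2025). Dong & Özgür (2026) study optimal samplers without resource constraints. Chua et al. (2024b) implement Poisson subsampling by parallel preprocessing. Balle et al. (2020; 2023) analyze particular substitutes for a uniform shuffle, including sliding windows, and Annamalai et al. (2026) audit partial shuffles empirically. We know of no earlier bound covering all loaders with bounded memory, and of no tight analysis of the shuffle buffer.

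Several ingredients have precedents.

- Bun et al. (2022) observed that the other members of a cluster can defeat amplification by cluster sampling.
- The relation between memory and delay is Little's law (Little, 1961).
- Ramp-shaped delays appear in the design of anonymity mixes (Rebollo-Monedero et al., 2014; Oya et al., 2016).
- That stable fits generalize is a standard principle (Dwork et al., 2015).
- The random swap in Lemma C.1 follows Erlingsson et al. (2019).
- Our attack on the buffer uses the opposing background records of Chua et al. (2024a).

## 2 Differential Privacy

For distributions $P,Q$, the hockey stick divergence is $D_{e^\varepsilon}(P\|Q)=\sup_O\{P(O)-e^\varepsilon Q(O)\}$. A mechanism is $(\varepsilon,\delta)$-DP if this is at most $\delta$, in both orders, for its output laws on any two adjacent datasets. We use zero-out adjacency (Kairouz et al., 2021): $\boldsymbol x'$ is obtained from $\boldsymbol x$ by replacing one record, the *target*, with a symbol $\bot$ on which every query vanishes.

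### 2.1 Adaptive Batch Linear Queries Mechanism

We use the abstraction of DP-SGD from Chua et al. (2024a), run for $E$ epochs. A batch sampler $\mathcal B$ draws batches $S_{e,t}\subseteq[n]$ independently of the data. At step $t\in[T]$ of epoch $e$, the mechanism $\mathrm{ABLQ}_{\mathcal B}$ releases

$$\textstyle\sum_{i\in S_{e,t}}\psi_{e,t}(x_i)+\mathcal N(0,\sigma^2I_d).$$

The query $\psi_{e,t}$ takes values in the unit ball of $\mathbb R^d$ and may depend on all earlier outputs. Let $\delta_{\mathcal B,E}(\varepsilon)$ be the least $\delta$ for which the first $E$ epochs are $(\varepsilon,\delta)$-DP for all $d$ and all query methods. It is nondecreasing in $E$.

### 2.2 Data Loaders

The records are partitioned into $n/B$ *blocks* of size $B$. The partition is fixed and public, except in Theorem 4.4.

**Definition 2.1.** Let $K,r$ be positive integers. A *$(B,K,r)$-loader* draws, for each epoch $e$ and record $i$, a read time $\rho_{e,i}$ and a use time $\tau_{e,i}$ with $1\le\rho_{e,i}\le\tau_{e,i}\le T$. Its batches are $S_{e,t}=\{i:\tau_{e,i}=t\}$. In every epoch:

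1. $\rho_{e,i}$ takes at most $r$ values on each block;
2. $\frac1n\sum_i\mathbb E[\tau_{e,i}-\rho_{e,i}]\le K$.

Record $i$ is carried from one step to the next $\tau_{e,i}-\rho_{e,i}$ times. Condition 2 therefore says that the expected memory use, averaged over the epoch, is at most $m=Kb$. A hard cap of $m$ records implies it. Batch sizes may vary, and epochs may depend on each other arbitrarily.

The definition covers readers that stream or interleave long files. Such a reader can be regarded as fetching $B$ records at a time, for any $B$ dividing the file length, at the cost of $B$ more records of memory per open file.

### 2.3 Effective Length

Let $\Phi$ be the standard normal CDF. The privacy curve of $\mathcal N(\nu,1)$ against $\mathcal N(0,1)$ is

$$\Gamma_\nu(\varepsilon)=\Phi\big(-\tfrac\varepsilon\nu+\tfrac\nu2\big)-e^\varepsilon\Phi\big(-\tfrac\varepsilon\nu-\tfrac\nu2\big),$$

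which increases strictly from 0 to 1 with $\nu$ (Balle & Wang, 2018). Fix $\sigma>0$, $\varepsilon>0$ and $\delta\in(0,1)$, and define $\mu$ by $\Gamma_\mu(\varepsilon)=\delta$. Put

$$u=e^{1/\sigma^2},\qquad \chi_\beta^2=u^{(\beta+1)^2}-2u^{\beta(\beta+1)}+u^{\beta^2}\quad(0\le\beta\le1).$$

Thus $\chi_0^2=u-1$ and $\chi_1^2=u^4-2u^2+u=\chi_0^2\,(u^3+u^2-u)$.

**Definition 2.2.** The *effective length* of $\mathcal B$ is

$$T_{\mathcal B}=\frac{\chi_0^2}{\mu^2}\,\sup\{E:\delta_{\mathcal B,E}(\varepsilon)\le\delta\}.$$

We write $T^*$ for its supremum over all $(B,K,r)$-loaders.

Poisson subsampling at rate $1/T$ has $\delta_{\mathcal P,E}(\varepsilon)\to\Gamma_\nu(\varepsilon)$ when $T\to\infty$ and $\chi_0^2E/T\to\nu^2$ (Bu et al., 2020). Hence $T_{\mathcal P}\sim T$.

Asymptotic statements concern arbitrary sequences of $(b,T,B,K,r)$. The positive constants $c,C$ may change from line to line. They depend only on $\sigma,\varepsilon,\delta$ and the order of the moment being bounded. Throughout,

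$$\lambda=B^2/(r^2K).$$

Let $V_p(P\|Q)=\mathbb E_Q|dP/dQ-1|^p$. For a sampler with i.i.d. epochs, $V_p(\mathcal B)$ is the supremum of this quantity over the one-epoch output laws $P$ on $\boldsymbol x$ and $Q$ on $\boldsymbol x'$. The following standard composition argument is proved in Appendix A.

**Lemma 2.3.** *Suppose $\mathcal B$ has i.i.d. epochs, $T'\to\infty$, $V_2(\mathcal B)\le(1+o(1))\chi_0^2/T'$ and $V_4(\mathcal B)=o(1/T')$. Then $T_{\mathcal B}\ge(1-o(1))T'$.*

## 3 Likelihood Ratios for $\mathrm{ABLQ}_{\mathcal B}$

We analyze three samplers, each with i.i.d. epochs, using three tools.

First, $V_p$ is jointly convex. We may therefore *reveal* part of the sampler's randomness, that is, condition on it and average the resulting bounds.

Second, fix reference batches, and let $\sigma z_t$ be the $t$th output minus its reference batch sum. For a vector $v$ determined by earlier outputs, set

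$$L_t(v)=\exp\big(\langle v,z_t\rangle/\sigma-\|v\|^2/(2\sigma^2)\big).$$

Adding $v_t$ to the $t$th sum, for each $t$, gives an output law with density $\prod_tL_t(v_t)$ relative to the reference law. Under the reference law, and given the past,

$$\mathbb E\prod_kL_t(v_k)=u^{\sum_{k<l}\langle v_k,v_l\rangle},\qquad \mathbb E\,L_t(v)^p=u^{p(p-1)\|v\|^2/2}\quad(p\in\mathbb R).\tag{1}$$

Third, martingale differences $D_t$ satisfy

$$\Big\|\sum_tD_t\Big\|_p\le C\Big(\sum_t\|D_t\|_p^2\Big)^{1/2}\quad(p\ge2),\tag{2}$$

with $C=1$ when $p=2$. This follows from Burkholder's inequality (Hall & Heyde, 1980, Theorem 2.10).

We write $a_t$ for the value of the $t$th query on the target.

**The ramp loader $\mathcal R$.** Let $H=3K+1$, and assume $rH\le T$.

1. Divide the epoch into $r$ passes of $\lfloor T/r\rfloor$ steps.
2. In each pass, read all blocks in storage order at an even pace, finishing $H-1$ steps before the pass ends.
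3. Independently for each record, keep it in one uniformly random pass. Use it after a delay of $s\in\{0,\dots,H-1\}$ steps, chosen with probability $2(H-s)/(H(H+1))$.

The mean delay is $(H-1)/3=K$, so $\mathcal R$ is a $(B,K,r)$-loader.

**Proposition 3.1.** *The ramp loader satisfies*

$$V_2(\mathcal R)\le\frac{\chi_0^2}{r}\cdot\frac{2(2K+1)}{(3K+1)(3K+2)},\qquad V_4(\mathcal R)\le\frac C{(rK)^2}.$$

*Proof.* Reveal the steps of all other records, and let $p_t$ be the probability that the target is used at step $t$. Then $dP/dQ-1=\sum_tp_t(L_t(a_t)-1)$. By (1) and (2), $V_2\le\chi_0^2\sum p_t^2$ and $V_p\le C(\sum p_t^2)^{p/2}$. The passes are disjoint, so $\sum p_t^2=\frac{2(2H+1)}{3rH(H+1)}$. ∎

**The group loader $\mathcal G$.** Let $H=2K$, $W=\lfloor T/H\rfloor$ and $G=\lceil B/r\rceil$.

1. Divide the epoch into $W$ windows of $H$ steps. Divide each block into at most $r$ fixed groups of at most $G$ records.
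2. Each group independently picks a uniformly random window and is read at its first step.
3. Each step of that window offers the group $\lceil G/K\rceil$ slots. The group's records take distinct, uniformly random slots.

This is also a $(B,K,r)$-loader.

**Proposition 3.2.** *Let $K\to\infty$ and $K=o(T)$. Then $V_p(\mathcal G)\le Ce^{C\lambda}T^{-p/2}$ for $p=2,4$. If also $\lambda\to0$, then $V_2(\mathcal G)\le(1+o(1))\chi_0^2/T$.*

**The shuffle buffer $\mathcal F$.** Here the blocks are shards that are streamed, and $B$ may exceed $m$.

1. Concatenate the shards in uniformly random order, and put the first $m=Kb$ records in a buffer.
2. Repeatedly emit a uniformly random buffered record. Replace it with the next record of the stream, if there is one.
3. Form the batches from consecutive runs of $b$ emissions.

**Proposition 3.3.** *Let $K,b\to\infty$ and $m+B=o(n)$. Then $V_2(\mathcal F)\le(1+o(1))\chi_1^2/(2K)$ and $V_4(\mathcal F)\le C/K^2$.*

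Propositions 3.2 and 3.3 are proved in Appendices B and C.

## 4 Privacy Loss Comparisons

### 4.1 The Best Loader vs Poisson Subsampling

**Theorem 4.1.** *Let $K\to\infty$ and $rK=o(T)$.*

*(a) Eventually, $c\,(rK+Te^{-C\lambda})\le T^*\le C\,(rK+Te^{-c\lambda})$.*

*(b) If $\lambda\to0$, then $T^*\sim T$, and $\mathcal G$ attains this.*

*(c) If $\lambda/\log T\to\infty$ and $\varepsilon>\mu^2$, then $T^*\sim\frac94rK$, and $\mathcal R$ attains this.*

The condition $\varepsilon>\mu^2$ is mild. It holds, for instance, whenever $\delta\le10^{-5}$ and $0.01\le\varepsilon\le50$. The optimal loader in (c) reads in a fixed order, so randomizing the order of large blocks gains nothing to first order. In (b), $T$ may grow arbitrarily fast relative to $K$.

The lower bounds on $T^*$ come from Lemma 2.3 and Propositions 3.1 and 3.2. The upper bounds come from beacon attacks with a fixed two-dimensional query. These attacks also work at finite parameters, including a single epoch.

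**Theorem 4.2.** *Let $\mathcal B$ be any $(B,K,r)$-loader, and let $E\ge1$.*

*(a) For $\theta\in(0,1]$, put*

$$\kappa=\frac23-\frac{\theta}{\sigma\sqrt{2\pi}}-\frac{\sigma r\sqrt{2(K+1)\log T}}{\theta B},\qquad \nu=\frac\kappa\sigma\sqrt{\frac E{r(K+1)}}.$$

*If $\kappa>0$, then $\delta_{\mathcal B,E}(\varepsilon)\ge\Gamma_\nu(\varepsilon)$ for all $\varepsilon\ge\nu^2(\frac1\kappa-\frac12)$.*

*(b) Let $\eta\in(0,\frac15)$, $B\ge4r/\eta$, $H=\lceil K/\eta\rceil$, and*

$$q=\exp\Big(-\frac{\eta^2B^2}{32\sigma^2r^2H}\Big),\qquad A=\Big\lceil\frac{4rH}{\eta^2}+\frac{qT}\eta\Big\rceil.$$

*If the epochs are i.i.d., then $\delta_{\mathcal B,E}(\varepsilon)\ge D_{e^\varepsilon}(P^{\otimes E}\|Q^{\otimes E})$ for all $\varepsilon\ge0$, where*

$$Q=\mathcal N(0,\sigma^2I_A),\qquad P=5\eta\,Q+\frac{1-5\eta}A\sum_{t=1}^A\mathcal N(\mathbf e_t,\sigma^2I_A)$$

*and $\mathbf e_t$ is the $t$th standard basis vector.*

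Part (b) bounds the whole privacy curve by that of a slightly thinned random allocation over $A$ steps. The example in Section 1.1 is part (a) with $T=10^4$, $K=11$ and $\theta=0.4$. There $\kappa>0.512$, $\nu>0.467$ and $\Gamma_\nu(2)>2\cdot10^{-6}$. Both theorems are proved in Appendix D.

### 4.2 The Shuffle Buffer vs Poisson Subsampling

**Theorem 4.3.** *Let $K,b\to\infty$ and $m+B=o(n)$. Then*

$$T_{\mathcal F}\ge(1-o(1))\,\frac{2K}{u^3+u^2-u}.$$

*If also $\min\{B,m\}/\sqrt{K\log T}\to\infty$, then $T_{\mathcal F}\sim 2K/(u^3+u^2-u)$.*

The buffer falls short of the one-pass optimum $\frac94K$ for two reasons. Its delays are geometric, which costs a factor $9/8$. Its batches have a fixed size, which lets the other records reveal where the target is and costs a factor $u^3+u^2-u$. The second factor is about $2.5$ at $\sigma=2$ and about $25$ at $\sigma=1$. The proof is in Appendix E.

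### 4.3 Secret vs Public Storage Order

The beacon attack must know which records share a block. One might hope to defeat it by shuffling the stored data once before training. However, large blocks can be learned from the outputs.

**Theorem 4.4.** *Let $\mathcal B$ be a $(B,K,r)$-loader whose partition into blocks is random, secret, independent of the data, and the same in every epoch. There is a constant $C$ such that, if $n\ge2$ and $B\ge Cr^2K\log^2n$, then $T_{\mathcal B}\le CrK\log n$.*

The proof, in Appendix F, uses half of the records to fit a short list of candidate schedules. It then tests the target against that list.

## 5 Conclusion & Future Directions

With large blocks, amplification is governed by the memory of the loader and the number of passes it makes. The size of the dataset plays no role. Poisson-level privacy requires $rm=\Omega(n)$ or blocks of size $O(r\sqrt{m/b})$.

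Our matching bounds are asymptotic: the noise and the budget are fixed while the buffer and the number of epochs grow. A tight numerical accountant for a small shuffle buffer remains open. So do the constant in the exponent of Theorem 4.1(a) and the exact behavior of the buffer with very small shards.

Our model uses each record once per epoch, and our optimal loaders have variable batch sizes and meet the memory bound on average. It would be useful to find the best loader with fixed-size batches, and to study loaders that reuse buffered records.

Finally, our attacks see every noisy sum and choose the other records, as the standard analysis of DP-SGD permits. Weaker adversaries may allow more amplification.

## A Proof of Lemma 2.3

We use the following form of the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1 and the remarks after it). Suppose that in each row of a martingale difference array the conditional variances sum to a constant $\nu^2$, and that the sum of fourth moments tends to zero. Then the row sums converge in law to $\mathcal N(0,\nu^2)$.

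Fix $0<\nu_0<\nu<\mu$, let $E=\lfloor\nu_0^2T'/\chi_0^2\rfloor$, and take any sequence of query methods and adjacent datasets. Given the earlier outputs, each epoch is a one-epoch mechanism. So under $\boldsymbol x'$ the likelihood ratio is $\prod_{e\le E}(1+D_e)$, where the $D_e$ are martingale differences. Their conditional variances eventually have sum $s^2\le\nu^2$, and $\sum\mathbb ED_e^4\to0$.

Append $E$ further releases, with law $\mathcal N(a,1)$ on $\boldsymbol x$ and $\mathcal N(0,1)$ on $\boldsymbol x'$, where $E(e^{a^2}-1)=\nu^2-s^2$. This can only increase the divergences. The conditional variances now sum to exactly $\nu^2$, and the new fourth moments sum to $O(1/E)$.

It follows that $\sum D_e\Rightarrow\mathcal N(0,\nu^2)$. The fourth-moment bound also gives $\max|D_e|\to0$ and $\sum D_e^2\to\nu^2$ in probability. Hence the full likelihood ratio $\Lambda$ satisfies $\log\Lambda\Rightarrow\mathcal N(-\nu^2/2,\nu^2)$.

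The two hockey stick divergences are $1-\mathbb E\min\{\Lambda,e^\varepsilon\}$ and $1-\mathbb E\min\{1,e^\varepsilon\Lambda\}$. Both converge to $\Gamma_\nu(\varepsilon)<\delta$. Now let $\nu_0\uparrow\mu$. ∎

## B Proof of Proposition 3.2 (Group Loader)

Let $\gamma=G^2/K$, so that $\gamma\le2\lambda+2/K$. Reveal the steps of all records outside the target's group. Let $P,Q$ be the resulting output laws, and let $R$ be the law when the whole group is replaced by $\bot$. Norms are taken under $R$, and $p$ is a positive even integer.

Suppose the group picks window $w$. Write $M_w$ and $M_w+D_w$ for the densities, relative to $R$, of the output on $\boldsymbol x'$ and on $\boldsymbol x$. We claim that

$$\|M_w\|_p\le e^{C\gamma},\qquad\|D_w\|_p\le Ce^{C\gamma}H^{-1/2},\qquad V_p(P\|Q)\le Ce^{C\gamma}H^{-p/2},\tag{3}$$

and that

$$\|D_w\|_2\le(\chi_0+o(1))H^{-1/2}\quad\text{if }\gamma\to0.\tag{4}$$

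**The case $G>K$.** For any placement, the squared norms of the group's contributions sum to at most $G\lceil G/K\rceil\le2\gamma$. By (1), both densities have $p$-norm at most $e^{C\gamma}$. Revealing the placement gives $V_p\le C$. Since $H=2K<2\gamma$, the powers of $H$ in (3) are absorbed by $e^{C\gamma}$.

**The case $G\le K$.** The records of the group now occupy distinct steps. After the steps of the other members are revealed, the target is uniform on at least $K$ steps. The proof of Proposition 3.1 then gives the last bound in (3).

Let the group have $j<G$ other members, and let $I_1,\dots,I_p$ be independent copies of their set of steps. Expanding the power and applying (1) backwards in time gives

$$\mathbb EM_w^p\le\mathbb E\,u^{\sum_{k<l}|I_k\cap I_l|}.$$

Given $U=\bigcup_{k<l}I_k$, which has size at most $pG$, we have

$$\mathbb E\,u^{p|U\cap I_l|}=\sum_{J\subseteq U}(u^p-1)^{|J|}\Pr[J\subseteq I_l]\le\Big(1+(u^p-1)\frac GH\Big)^{pG}\le e^{C\gamma}.$$

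Applying this for $l=p,\dots,2$ proves the first bound in (3).

Let $M_{w,t}$ be the density $M_w$ conditioned on step $t$ being occupied by one of the $j$ other members. The same calculation, with a bounded factor for step $t$, gives $\|M_{w,t}\|_p\le Ce^{C\gamma}$.

Put $X_t=L_t(a_t)-1$, and let $\bar X$ be its average over the window. The target is uniform on the $H-j$ free steps. Summing over all steps and subtracting the occupied ones gives

$$D_w=\frac H{H-j}\Big(M_w\bar X-\frac j{H^2}\sum_tX_tM_{w,t}\Big).\tag{5}$$

By (1) and (2), $\|\bar X\|_2\le\chi_0H^{-1/2}$ and $\|\bar X\|_p\le CH^{-1/2}$. Also $j/H\le\sqrt{\gamma/H}$ and $H/(H-j)\le2$. Hölder's inequality in (5) proves the middle bound in (3).

If $\gamma\to0$, then $\|M_w-1\|_2^2\le e^{C\gamma}-1\to0$. Since $\|M_w\|_8$ stays bounded, also $\|M_w-1\|_4\to0$. Hence $\|M_w\bar X\|_2\le(\chi_0+o(1))H^{-1/2}$, and (5) gives (4).

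**Averaging over windows.** Let $\bar M$ and $\bar D$ be the averages over $w$. Then $dQ/dR=\bar M$ and $dP/dR=\bar M+\bar D$. Both $M_w-1$ and $D_w$ are martingale differences in $w$, so

$$\|\bar M-1\|_p\le Ce^{C\gamma}W^{-1/2},\qquad\|\bar D\|_p\le Ce^{C\gamma}(HW)^{-1/2}.$$

When $\gamma\to0$, we also have $\|\bar D\|_2^2\le(\chi_0^2+o(1))/(HW)$.

For $\eta\in(0,\frac12]$, let $O=\{\bar M<1-\eta\}$. Then $Q(O)\le R(O)\le C\eta^{-4p}e^{C\gamma}W^{-2p}$ by Markov's inequality. Splitting on $O$ and using Cauchy–Schwarz under $Q$,

$$\begin{aligned}V_p(P\|Q)&\le(1-\eta)^{1-p}\|\bar D\|_p^p+V_{2p}(P\|Q)^{1/2}Q(O)^{1/2}\\&\le(1-\eta)^{1-p}\|\bar D\|_p^p+C\eta^{-2p}e^{C\gamma}H^{-p/2}W^{-p}.\end{aligned}$$

We have $W\to\infty$ and $HW\sim T$. Taking $\eta=\frac12$ proves the first assertion. Letting $\eta\to0$ slowly proves the second. ∎

## C Proof of Proposition 3.3 (Shuffle Buffer)

Consider first the following setting. A set of $m$ records, including the target, is placed in $m$ slots by a uniformly random bijection. Step $t$ owns $mp_t\le b$ of the slots, and every other record has a fixed step. Thus $\sum p_t^2\le b/m$. Let $t(k)$ be the step of slot $k$.

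**Lemma C.1.** *In this setting, $V_p(P\|Q)\le C(b/m)^{p/2}$ for every $p\ge2$.*

*Proof.* Let slot 1 belong to the earliest step $t_1$ that owns a slot. Put the target there and arrange the other records uniformly. Then swap the target with the occupant of a uniformly random slot $k$, possibly $k=1$. The resulting bijection is uniform.

Reveal the arrangement before the swap. Let $R$ be its output law on $\boldsymbol x'$, and let $c_{t,k}$ be the value of query $t$ on the occupant of slot $k$. Given $k$, the output on $\boldsymbol x$ has density

$$L_{t_1}(c_{t_1,k})\,L_t(a_t-c_{t,k})\ \text{ if }t=t(k)>t_1,\qquad L_{t_1}(a_{t_1})\ \text{ if }t(k)=t_1.$$

On $\boldsymbol x'$ the same formulas hold with every $a_t=0$. Let $\Lambda_P,\Lambda_Q$ be the averages over $k$.

Grouped by step, the terms of $\Lambda_P-\Lambda_Q$ are martingale differences with $p$-norms at most $Cp_t$. This is where we need $t_1$ to come first. By (2), $\|\Lambda_P-\Lambda_Q\|_{2p}\le C\sqrt{b/m}$. By Jensen's inequality and (1), every negative moment of $\Lambda_Q$ is bounded. Apply Cauchy–Schwarz to $\mathbb E_R\big[|\Lambda_P-\Lambda_Q|^p\Lambda_Q^{1-p}\big]$. ∎

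**Lemma C.2.** *In the same setting, with $K=m/b\ge1$, we have $V_2(P\|Q)\le\chi_1^2\sum_tp_t^2+CK^{-4/3}$.*

*Proof.* For $a,v$ in the unit ball, (1) and the binomial expansion of $(a-v)^{\otimes l}$ give

$$\mathbb E\big(L_t(a-v)-L_t(-v)\big)^2=\sum_{l\ge0}\frac{\|(a-v)^{\otimes l}-(-v)^{\otimes l}\|^2}{\sigma^{2l}\,l!}\le\sum_{l\ge0}\frac{(2^l-1)^2}{\sigma^{2l}\,l!}=\chi_1^2.\tag{6}$$

Let $t_0$ be the first step at which $\eta:=\sum_{t\le t_0}p_t$ reaches $K^{-1/3}$. Then $\eta\le2K^{-1/3}$. Call the slots up to step $t_0$ the *pool*.

Draw a uniform bijection conditioned on the target lying in the pool. With probability $1-\eta$, swap the target with the occupant of a uniform slot outside the pool. The result is uniform. Reveal only the occupants of the slots outside the pool before the swap, and let $R$ be the conditional output law on $\boldsymbol x'$ without the swap. Under $R$ the batches after $t_0$ are known, so $L_t$ is defined for $t>t_0$.

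Let $M_*$ be the density of the first $t_0$ outputs when $\bot$ is replaced by the target's true value. Let $M_k$ be their density when $\bot$ is replaced by the occupant of an outside slot $k$. Lemma C.1, applied to the pool, gives

$$\|M_*-1\|_p,\ \|M_k-1\|_p\le C(\eta K)^{-1/2}\le CK^{-1/3}.$$

Also $\mathbb E_RM_k^{-p}\le C$. Indeed, this quantity is jointly convex in the two laws, so we may reveal the arrangement of the pool and use (1).

With $t=t(k)$ and $c_{t,k}$ as before, and sums over outside slots, the output densities satisfy

$$\Lambda_Q=\eta+\frac1m\sum_kM_kL_t(-c_{t,k}),$$

$$\Delta:=\Lambda_P-\Lambda_Q=\eta(M_*-1)+\frac1m\sum_kM_k\big[L_t(a_t-c_{t,k})-L_t(-c_{t,k})\big].$$

Grouped by step, the terms of $\Delta$ are martingale differences. By (6) and orthogonality,

$$\|\Delta\|_2^2\le C\eta^2K^{-2/3}+(1+CK^{-2/3})\chi_1^2\sum_tp_t^2\le\chi_1^2\sum_tp_t^2+CK^{-4/3}.$$

By (2), $\|\Delta\|_8\le CK^{-1/2}$ and $\|\Lambda_Q-1\|_2\le CK^{-1/3}$. By Jensen's inequality, $\|1/\Lambda_Q\|_4\le C$. Therefore

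$$\mathbb E_R\frac{\Delta^2}{\Lambda_Q}\le\|\Delta\|_2^2+\|\Delta\|_8^2\,\|\Lambda_Q-1\|_2\,\|1/\Lambda_Q\|_4\le\chi_1^2\sum_tp_t^2+CK^{-4/3}.\qquad∎$$

*Proof of Proposition 3.3.* Reveal the shard order and the history up to the first moment when the buffer is full and contains the target. From then on, the $m$ buffered records are treated symmetrically. Reveal also the emission positions of all other records. We are now in the setting above, and Lemma C.1 gives the bound on $V_4$. By Lemma C.2, it remains to show that $\mathbb E\sum p_t^2\le(1+o(1))/(2K)$.

Fix an integer $\ell\ge2$. At least $\ell m$ records remain unread at that moment, except with probability at most $((\ell+1)m+B)/n=o(1)$. On the exceptional event, use $\sum p_t^2\le1/K$. Otherwise the buffer stays full for $\ell m$ emissions. Call a step *early* if it ends within those emissions.

A buffered record outlasts the early steps with probability at most $e^{1-\ell}$. Since $p_t\le1/K$, the later steps contribute at most $e^{1-\ell}/K$ in expectation.

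The early steps contribute at most $1/m$ plus the probability that two given buffered records leave in the same early step. Both survive $s$ full steps with probability $(1-2/m)^{sb}\le e^{-2s/K}$. Given that both are present, both leave in the next step with probability at most $(b/m)^2$. Allowing for one initial partial step, the early contribution is at most

$$\frac1m+\frac1{K^2}\Big(1+\sum_{s\ge0}e^{-2s/K}\Big)\le\frac1{bK}+\frac1{2K}+\frac2{K^2}.$$

Since $b,K\to\infty$ and $\ell$ is arbitrary, the claim follows. ∎

## D Proofs of Theorems 4.1 and 4.2 (Best Loader vs Poisson)

The records will be points of the unit disk, and every query is the identity. The target $i$ has value $(1,0)$. Some other records, the *beacon*, have second coordinate $\theta$, and the rest have second coordinate $0$.

An *attack of size $A$* computes, from the second output coordinate in epoch $e$, weights $f_e:[T]\to[0,1]$ with $\|f_e\|^2=\sum_tf_e(t)^2\le A$. Its *score* is

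$$\bar f=\frac1E\sum_ef_e(\tau_{e,i})\in[0,1].$$

The joint law of the weights and the use times is the same on $\boldsymbol x$ and $\boldsymbol x'$.

### D.1 From Weights to a Test

Suppose that, up to a known additive constant, the first output coordinate is

$$y_{e,t}=\alpha\,\mathbf 1[t=\tau_{e,i}]+\sigma z_{e,t},$$

where $\alpha=\beta+1$ on $\boldsymbol x$, $\alpha=\beta$ on $\boldsymbol x'$, and $\beta\in[0,1]$. In this appendix all other records have first coordinate $0$, so $\beta=0$. Appendix E uses $\beta$ close to $1$.

**Lemma D.1.** *For an attack of size $A$, there are randomized statistics $Z$ of the output of each of the following forms.*

*(i) $Z=Z_0+(\alpha/\sigma)\bar f\sqrt{E/A}$, where $Z_0\sim\mathcal N(0,1)$ is independent of $\bar f$.*

*(ii) If $A\to\infty$, then $Z=Z_0+\phi(\alpha)\bar f\sqrt{E/A}+o_P(1)$, where the law of $Z_0$ given $\bar f$ tends uniformly to $\mathcal N(0,1)$. Here $|\phi(\alpha)|\le C$, $\phi(0)=0$ and $\phi(\beta+1)-\phi(\beta)=\chi_\beta$.*

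*Proof.* Let $h$ be a function with mean 0 and variance 1 under $\mathcal N(0,\sigma^2)$, and put $\phi(\alpha)=\mathbb Eh(\alpha+\sigma z)$. Define

$$Z=(EA)^{-1/2}\sum_{e,t}f_e(t)h(y_{e,t})+\mathcal N\Big(0,\ 1-\tfrac1{EA}\textstyle\sum_e\|f_e\|^2\Big),$$

and let $Z_0$ be the same expression with $\alpha=0$. The choice $h(y)=y/\sigma$ gives (i).

For (ii), let $\ell_\alpha(y)=\exp((\alpha y-\alpha^2/2)/\sigma^2)$ and $h=(\ell_{\beta+1}-\ell_\beta)/\chi_\beta$. It has mean 0 and variance 1 by (1), and

$$\phi(\beta+1)-\phi(\beta)=\mathbb E\big[((\ell_{\beta+1}-\ell_\beta)h)(\sigma z)\big]=\chi_\beta.$$

Each moment of $h(\alpha+\sigma z)$ is bounded uniformly in $\beta\in[0,1]$ and $\alpha\in[0,2]$. Condition on the weights and the use times. By the Berry–Esseen theorem, $Z_0$ is within Kolmogorov distance $C/\sqrt{EA}$ of $\mathcal N(0,1)$. The difference $Z-Z_0$ is a sum of $E$ independent terms, with mean $\phi(\alpha)\bar f\sqrt{E/A}$ and variance at most $C/A$. ∎

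### D.2 Locating the Target

We use the standard bound $s\sqrt{2\log N}$ on the expected maximum of $N$ centered sub-Gaussian variables with variance proxy $s^2$.

**Lemma D.2.** *Fix one epoch and the use times $\tau_i$ of a set $U$ of records. Let $\mathcal H$ be a finite family of functions $[T]\to[0,1]$ with squared norms at most $A$. For $i\in U$, use the beacon $U\setminus\{i\}$, and let $f^{(i)}\in\mathcal H$ maximize the inner product with the second output coordinate. Then*

$$\frac1{|U|}\sum_{i\in U}\mathbb Ef^{(i)}(\tau_i)\ \ge\ \max_{f\in\mathcal H}\frac1{|U|}\sum_{i\in U}f(\tau_i)-\frac\theta{\sigma\sqrt{2\pi}}-\frac{\sigma\sqrt{2A\log|\mathcal H|}}{\theta|U|}.$$

*Proof.* Let $N=\sum_{i\in U}\mathbf e_{\tau_i}$ and $Y=\theta N+\sigma z$, with $z$ standard Gaussian. Let $\hat f$ maximize $\langle f,Y\rangle$, and let $f^*$ maximize $\langle f,N\rangle$. Then

$$\theta\langle\hat f,N\rangle\ge\theta\langle f^*,N\rangle+\sigma\langle f^*-\hat f,z\rangle,$$

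so $\mathbb E\langle\hat f,N\rangle\ge\langle f^*,N\rangle-(\sigma/\theta)\sqrt{2A\log|\mathcal H|}$.

The observation that defines $f^{(i)}$ has the law of $Y-\theta\mathbf e_{\tau_i}$. This is within total variation distance $\theta/(\sigma\sqrt{2\pi})$ of the law of $Y$. Hence $\mathbb Ef^{(i)}(\tau_i)\ge\mathbb E\hat f(\tau_i)-\theta/(\sigma\sqrt{2\pi})$. Average over $i$. ∎

**Lemma D.3.** *Every $(B,K,r)$-loader admits an attack of size $r(K+1)$ with $\mathbb E\bar f\ge\kappa$, where $\kappa$ is as in Theorem 4.2(a).*

*Proof.* Let $H=3K+1$. Put $w(s)=(1-s/H)_+$ for $s\ge0$ and $w(s)=0$ for $s<0$. Then $\sum_sw(s)^2=\frac{(H+1)(2H+1)}{6H}\le K+1$.

Let $\mathcal H$ consist of the functions $t\mapsto\max_{j\le r}w(t-t_j)$ with $t_1,\dots,t_r\in[T]$. There are at most $T^r$ of them, and their squared norms are at most $r(K+1)$. For each block and epoch, taking the $t_j$ to be its read times gives a member $f$ with

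$$f(\tau_{e,i})\ge1-(\tau_{e,i}-\rho_{e,i})/H$$

for every record $i$ of the block.

Apply Lemma D.2 to each block, and average over blocks, epochs and the loader's randomness. Since $1-K/H\ge\frac23$, the expected score of a uniformly random target is at least $\kappa$. So it is at least $\kappa$ for some fixed target. ∎

**Lemma D.4.** *Let $\eta,B,H,q,A$ be as in Theorem 4.2(b). Every $(B,K,r)$-loader, even one with dependent epochs, admits an attack of size $A$ with $\{0,1\}$-valued weights and $\mathbb E\bar f\ge1-5\eta$.*

*Proof.* If $q>\eta$, then $A\ge T$ and we take $f_e\equiv1$. So assume $q\le\eta$.

Use the rest of the target's block as the beacon, with $\theta=1$. Let $k=\eta B/r\ge4$. Cut the epoch into windows of $H$ steps, the last possibly shorter. *Mark* a window if the second output coordinate sums to more than $k/2$ over it. The noise in such a sum exceeds $k/4$ with probability at most $\exp(-k^2/(32\sigma^2H))=q$, and the same holds for its negative.

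At most $4B/k=4r/\eta$ windows contain more than $k/4$ beacon records. So the expected number of steps in marked windows is at most $4rH/\eta+qT\le\eta A$. Let $f_e$ be the indicator of those steps. If there are more than $A$ of them, which has probability at most $\eta$, set $f_e=0$ instead.

Now choose the target uniformly. By Markov's inequality, its delay is at least $H$ with probability at most $\eta$. The records of a block with smaller delay lie in at most $2r$ windows. At most $2rk=2\eta B$ of them lie in windows holding $k$ or fewer records of that block.

Thus, with probability at least $1-3\eta$, the target's window holds at least $k-1\ge3k/4$ beacon records. It is then marked with probability at least $1-q$. The total failure probability is at most $5\eta$. Average over epochs and fix the best target. ∎

### D.3 Completing the Proofs

The function $\Phi$ is increasing, and convex on $(-\infty,0]$. Hence, if $\mathbb E\bar f\ge\kappa$ and $a\ge s\ge0$,

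$$\mathbb E\,\Phi(s\bar f-a)-e^\varepsilon\Phi(-a)\ \ge\ \Phi(s\kappa-a)-e^\varepsilon\Phi(-a).\tag{7}$$

For $\nu=s\kappa>0$ and $a=\varepsilon/\nu+\nu/2$, the right side is $\Gamma_\nu(\varepsilon)$.

*Proof of Theorem 4.2.* For (a), combine Lemma D.3 with Lemma D.1(i), and use the event $\{Z>a\}$. Here $s=\nu/\kappa$. The assumption on $\varepsilon$ is exactly $a\ge s$, so (7) applies.

For (b), use Lemma D.4. In each epoch, keep the first output coordinate at the steps with $f_e(t)=1$. Pad this list to length $A$ with fresh noise, and permute it uniformly.

On $\boldsymbol x'$ the result has law $Q$. On $\boldsymbol x$ it is a mixture of $Q$ and $\frac1A\sum_t\mathcal N(\mathbf e_t,\sigma^2I_A)$, with weight at least $1-5\eta$ on the latter. Replacing the list by fresh noise with a suitable probability makes that weight exactly $1-5\eta$. The epochs are independent, so the claim follows by post-processing. ∎

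*Proof of Theorem 4.1.* Lemma 2.3 and Proposition 3.1 give $T_{\mathcal R}\ge(\frac94-o(1))rK$. Lemma 2.3 and Proposition 3.2 give $T_{\mathcal G}\ge(1-o(1))T$ when $\lambda\to0$. They also give $T_{\mathcal G}\ge cTe^{-C\lambda}$ along the indices where $Te^{-C\lambda}\ge rK$. This proves all the lower bounds on $T^*$. For the upper bounds, take any sequence of loaders.

(a) Fix $\eta>0$ with $10\eta<1-\delta$. Lemma D.4 gives an attack of size $A\le C(rK+Te^{-c\lambda})$ with $\Pr[\bar f\ge\frac12]\ge1-10\eta$. If its hypothesis $B\ge4r/\eta$ fails, then $\lambda\le C$ and $f_e\equiv1$ is such an attack.

Let $s=\sqrt{E/A}/\sigma$. By Lemma D.1(i), the event $\{Z>s/4\}$ shows that

$$\delta_{\mathcal B,E}(\varepsilon)\ge(1-10\eta)\Phi(s/4)-e^\varepsilon\Phi(-s/4).$$

This exceeds $\delta$ once $E\ge CA$.

(b) Fix $\nu>\mu$ and let $E=\lceil\nu^2T/\chi_0^2\rceil$. Use $f_e\equiv1$, so that $A=T$ and $\bar f=1$. By Lemma D.1(ii), $\liminf\delta_{\mathcal B,E}(\varepsilon)\ge\Gamma_\nu(\varepsilon)>\delta$. Let $\nu\downarrow\mu$.

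(c) Fix $\nu\in(\mu,\sqrt\varepsilon)$ and let $E=\lceil\frac94rK\nu^2/\chi_0^2\rceil$. Apply Lemma D.3 with $\theta=((\log T)/\lambda)^{1/4}$, so that $\kappa\to\frac23$. In Lemma D.1(ii), the coefficient of $\bar f$ on $\boldsymbol x$ is

$$s=\chi_0\sqrt{E/(r(K+1))}\to\tfrac32\nu.$$

This limit is smaller than $a=\varepsilon/\nu+\nu/2$. By (7), the event $\{Z>a\}$ gives $\liminf\delta_{\mathcal B,E}(\varepsilon)\ge\Gamma_\nu(\varepsilon)>\delta$. Let $\nu\downarrow\mu$. ∎

## E Proof of Theorem 4.3 (Shuffle Buffer vs Poisson)

The lower bound on $T_{\mathcal F}$ follows from Lemma 2.3 and Proposition 3.3.

For the upper bound, choose a set $U$ of consecutive records in one shard with $\sqrt{K\log T}\ll|U|\ll m$. Choose $\theta\to0$ so slowly that $\theta|U|\gg\sqrt{K\log T}$, and let $\beta=\sqrt{1-\theta^2}$. Give every record except the target first coordinate $-\beta$. All records lie in the unit disk. Each batch has exactly $b$ records, so adding $\beta b$ to the first output coordinate gives the setting of Lemma D.1.

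Let $\mathcal H$ consist of the functions $f_\rho(t)=e^{-(t-\rho)/K}\mathbf 1[t\ge\rho]$ for $\rho\in[T]$. Their squared norms are at most $A=K/2+1$.

Let $\rho$ be the step of the first emission at which the buffer holds a record of $U$. For $i\in U$, let $J_i$ be the number of emissions from its entry until it leaves. Then

$$0\le\tau_i-\rho\le(|U|+J_i)/b+1.$$

Each emission removes $i$ with conditional probability at least $1/m$. So $J_i$ is stochastically at most $1+mX$, where $X$ is a standard exponential variable. Since $\mathbb Ee^{-X}=\frac12$, we get $\mathbb Ef_\rho(\tau_i)\ge\frac12-o(1)$. Lemma D.2 now gives a target with $\mathbb E\bar f\ge\frac12-o(1)$.

Fix $\nu>\mu$ and let $E=\lceil2K\nu^2/\chi_1^2\rceil$. The epochs are i.i.d., so $\bar f-\mathbb E\bar f\to0$ in probability, and $E/A$ is bounded. By Lemma D.1(ii), $Z$ is asymptotically normal with variance 1 on both datasets. The two means differ by

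$$\chi_\beta\,\mathbb E\bar f\,\sqrt{E/A}\ \ge\ (1-o(1))\,\chi_1\sqrt{E/(2K)}\ \ge\ \nu-o(1).$$

Hence $\liminf\delta_{\mathcal F,E}(\varepsilon)\ge\Gamma_\nu(\varepsilon)>\delta$. Letting $\nu\downarrow\mu$ gives $T_{\mathcal F}\le(1+o(1))\,2K\chi_0^2/\chi_1^2$. ∎

## F Proof of Theorem 4.4 (Secret Storage Order)

Fix $\eta>0$ with $5\eta<1-\delta$, and let

$$H=\lceil K/\eta\rceil,\qquad E=\big\lceil32\sigma^2rH\log(ne^\varepsilon/\eta)\big\rceil\le CrK\log n.$$

We show that $\delta_{\mathcal B,E}(\varepsilon)>\delta$. Take $x_i=\mathbf e_i\in\mathbb R^n$ and the identity query.

A *template* is a subset of $[E]\times[T]$ that consists, in each epoch, of $r$ intervals of the form $[t,t+H)\cap[T]$ with $t\in[T]$. A *list* is a sequence of $n/B$ templates. The logarithm of the number of lists is at most $(n/B)Er\log T$.

For a list $\mathcal L$, let $X_i(\mathcal L)=1$ if output coordinate $i$ sums to at least $E/4$ over some template in $\mathcal L$, and let $X_i(\mathcal L)=0$ otherwise. The noise in one such sum has variance at most $\sigma^2ErH$. Each of its tails beyond $\pm E/4$ therefore has probability at most $\eta e^{-\varepsilon}/n$.

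Let $\mathcal L^*$ be the list given by the true read times of the blocks. For a uniformly random record, the expected fraction of epochs with delay at least $H$ is at most $\eta$. With probability at least $1-2\eta$, at least $E/2$ of its uses then lie in its block's template. Hence, on $\boldsymbol x$,

$$\textstyle\mathbb E\sum_iX_i(\mathcal L^*)\ge(1-3\eta)n.$$

Draw independent uniform signs $\zeta_i$, and let $I=\{i:\zeta_i=1\}$. Let $\hat{\mathcal L}$ maximize $\sum_{i\in I}X_i(\mathcal L)$. Then

$$\sum_{i\notin I}X_i(\hat{\mathcal L})\ \ge\ \sum_{i\in I}X_i(\mathcal L^*)-\max_{\mathcal L}\sum_i\zeta_iX_i(\mathcal L).$$

By the sub-Gaussian maximal inequality, the last maximum has expectation at most $n\sqrt{2Er(\log T)/B}$. The complement of $I$ has expected size $n/2$. So there are a fixed set $I$ and a fixed $i\notin I$ such that, on $\boldsymbol x$,

$$\Pr[X_i(\hat{\mathcal L})=1]\ge1-3\eta-2\sqrt{2Er(\log T)/B}\ge1-4\eta.$$

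The last step uses $T\le n$ and the assumption on $B$.

Now replace $x_i$ by $\bot$. Output coordinate $i$ becomes pure noise, independent of $\hat{\mathcal L}$. A union bound over the templates in $\hat{\mathcal L}$ gives $\Pr[X_i(\hat{\mathcal L})=1]\le\eta e^{-\varepsilon}$. Therefore $\delta_{\mathcal B,E}(\varepsilon)\ge1-5\eta>\delta$. ∎
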